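# Streaming Pointwise Mutual Information to Within One Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Durme and Lall compute top-$k$ lists of pointwise mutual information (PMI) over $X\times Y$ by keeping an approximate counter for every pair. We ask how much of this memory is needed. Suppose that $k$ is fixed, the word counts $c(y)$ are known in advance, and the stream has arbitrary order and length at most $n$, where $|X||Y|\lg|Y|\le n\le 2^{|Y|}$. We show that lists accurate to one bit of PMI take $\Theta(\lg\lg\lg|Y|)$ bits per pair in one pass. More generally, for each fixed integer $r\ge2$, accuracy $\lg r$ takes $\Theta(\lg^{(2r-1)}|Y|)$ bits per pair, where the superscript denotes iteration. We also give tight bounds for accuracies slightly above $\lg r$.

## 1 Introduction

The streaming PMI algorithm of Van Durme and Lall [2009a] stores the count of each pair in a log-scale counter. Their lower bound concerns time. Their experiments show that the counters are the main source of error, since a single overestimate can put the wrong word at the head of a list. Preventing this with Morris-style counters takes about $\lg\lg n$ bits per pair.

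We determine how far this cost can be reduced. On long streams with unknown word counts, it cannot be reduced at all (Proposition 1). With known word counts, and an error of one bit of PMI, the right cost is a *triple* logarithm of the vocabulary size (Theorems 1 and 2). As a special case, finding an item whose frequency is at least half the maximum, in a stream over $V$ items of length at most $n\in[2V\lg V,2^V]$, takes $\Theta(V\lg\lg\lg V)$ bits.

The third logarithm arises as follows. We must distinguish a word of score just over $2\tau$ from many words of score $\tau$. A cheap counter can suggest that a word has passed $\tau$, and the few words that do so can be given expensive, reliable counters. These must then witness a further $\tau$, and any delay in the cheap counter leaves them short. We recover the shortfall by *auditing* a short, randomly placed stretch of each word's occurrences with an expensive counter. Memory limits that stretch to roughly a $1/\lg\lg|Y|$ fraction. The cheap counter must be equally precise, which costs $\lg\lg\lg|Y|$ bits. Our lower bound shows that no algorithm does asymptotically better, however it shares memory among pairs.

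## 2 Problem Definition and Notation

The stream consists of at most $n$ pairs $\langle x,y\rangle\in X\times Y$, with counts $c(x,y)$ and marginals $c(y)$. For fixed $x$, $\mathrm{PMI}(x,y)$ differs by a constant from the logarithm of the *score*

$$f(x,y)=c(x,y)/c(y),$$

which we take to be $0$ if $c(y)=0$.

At the end of the stream, an algorithm outputs an ordered list of $k$ distinct words for each $x$. It is **$\alpha$-accurate** if, for every stream and every $x$, the following holds with probability at least $2/3$: for all $i\le k$, the $i$th entry has at least $1/\alpha$ times the $i$th largest score. This is additive error $\lg\alpha$ in PMI.

Space is the number of bits carried from one pair to the next. Computation and sampling within a step are unrestricted. Our lower bounds also allow a free clock and a free random string.

Except in Proposition 1, the final values $c(y)$ are supplied in a read-only table. When $|X|\ge\lg n$, a preliminary pass can build this table within our space bounds.

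Write $V=|Y|$, and let $\lg^{(i)}$ be the $i$-fold iterate of $z\mapsto\max(1,\lg z)$. Throughout, $|X|\ge2$, the integers $r\ge2$ and $k\ge1$ are fixed, $V$ is sufficiently large, and

$$\lambda=\lg^{(2r-2)}V.$$

## 3 Motivation

**Streaming PMI** Campagna and Pagh [2010] find highly similar pairs in randomly ordered transactions. Tai *et al.* [2018] estimate PMI with a sketched classifier. Neither determines the number of bits per pair needed for rank lists.

**Frequent Items** Set disjointness gives lower bounds of a constant number of bits per item for constant-factor approximation of the maximum frequency [Alon *et al.*, 1999; Bar-Yossef *et al.*, 2004]. Bhattacharyya *et al.* [2016] treat additive error proportional to the stream length. For factor 2, the best earlier bounds we know leave a gap between a constant and a double logarithm per item.

**Approximate Counting** Improving on Morris [1978], Nelson and Yu [2022] count up to $n$ with relative error $\eta$ and failure probability $\delta$ in $O(\lg\lg n+\lg(1/\eta)+\lg\lg(1/\delta))$ bits. The closest work to our lower bound is that of Aden-Ali *et al.* [2022]. They show that sharing memory among counters does not help when $\eta=O(1/\lg\lg(1/\delta))$. Their problem requires answering a query about any counter, and our algorithm shows that ranking is strictly cheaper.

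**Borrowed Ideas** Like Aden-Ali *et al.*, we use a distribution with many time scales and the information accounting of Braverman *et al.* [2020]. Our quantities $U_v$ below are a probabilistic analogue of the minimum-count labels used for deterministic counters by Ajtai *et al.* [2022] and Wang [2024]. The digit argument in Section 4.2 is the usual one for augmented indexing [Miltersen *et al.*, 1998]. Layered counters appear in Talbot [2009] and Van Durme and Lall [2009b]. Giving precise counters only to items that pass a filter appears in Estan and Varghese [2002].

## 4 Lower Bound

We begin with a routine reduction, which explains why we supply the marginals.

**Proposition 1:** Fix $\alpha>1$, and let $|X|\le V$ and $n\ge V^4$. Without the table of marginals, $\alpha$-accuracy takes $\Theta(|X|V\lg\lg n)$ bits.

**Proof of Proposition 1:** For the upper bound, keep a Nelson–Yu counter with failure probability $1/(6V)$ for every pair and every $y$.

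For the lower bound we use augmented indexing. Alice has $B$ bits, Bob has an index and all earlier bits, and Bob must learn the indexed bit with probability $2/3$. This needs a message of $\Omega(B)$ bits [Miltersen *et al.*, 1998].

Let $R=\lceil\alpha\rceil+1$, and let $E$ be the largest power of two with $R^{4E}\le\sqrt n$. Reserve words $x_0,y_0$. For each $x\ne x_0$ and $y\neq y_0$, Alice encodes $\lg E$ bits as $e(x,y)\in\{0,\dots,E-1\}$ and emits $R^{2e(x,y)}$ copies of $\langle x,y\rangle$. She pads each such $c(y)$ to $c_0=|X|R^{2E}$ using $x_0$.

To test whether $e(x,y)\ge e'$, where $1\le e'<E$, Bob emits $R^{2e'-1}$ copies of $\langle x,y_0\rangle$. He pads $c(y_0)$ to $c_0$, and all marginals other than those of $y,y_0$ to $c_0R^{2E}$. An accurate list for $x$ begins with $y$ exactly when $e(x,y)\ge e'$. One such test reveals a bit of $e(x,y)$, given its higher bits. The stream has length at most $n$, and $B=\Omega(|X|V\lg\lg n)$. $\square$

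Our main result holds even when the marginals carry no information.

**Theorem 1:** Let $0\le\varepsilon\le1/\lg\lambda$ and $n\ge|X|V\lg V$. Any $(r+\varepsilon)$-accurate one-pass algorithm uses

$$\Omega\big(|X|V\,\lg\min\{1/\varepsilon,\lambda\}\big)$$

bits, even if all $c(y)$ are equal and known. For $\varepsilon=0$ this is $\Omega(|X|V\lg^{(2r-1)}V)$.

The proof uses a random pattern of occurrences that is nearly full, but that a small memory cannot reliably distinguish from a nearly empty one.

### 4.1 Cascades

For an integer $q\ge2$, put

$$L=q^{10},\qquad h=q^4,\qquad \kappa=\frac1{2q^4+1},\qquad p=q^4\kappa\ge\frac13.$$

Take a complete ternary tree of depth $L$. The root has weight $1$. The children $v1,v2,v3$ of a node $v$ receive shares $(p_1,p_2,p_3)=(p,p,\kappa)$ of its weight $w(v)$. Sums over $v$ range over internal nodes, so $\sum_vw(v)=L$.

A **$q$-cascade** assigns independent uniform signs $Z_v\in\{-1,1\}$ to the internal nodes. It defines heights by

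$$\sigma_{\rm root}=h,\qquad \sigma_{v1}=\sigma_{v3}=\sigma_v,\qquad \sigma_{v2}=\sigma_v+\xi_v,$$

where $\xi_v=Z_v\mathbf 1[\sigma_v>0]$. A leaf is *on* if its height is zero. Let $W$ be the total weight of the leaves that are on.

A **$\gamma$-decoy** instead turns on a set of leaves chosen uniformly among all sets of weight at most $\gamma$.

**Lemma 1:** A $q$-cascade has $\mathbb E[1-W]\le3/q$.

**Proof of Lemma 1:** Choose a leaf according to weight. Its height is that of a simple random walk started at $h$, absorbed at $0$, and run for $\mathrm{Bin}(L,p)$ steps. By Chebyshev's inequality, there are fewer than $L/4$ steps with probability at most $36/L\le1/q$.

By reflection, the walk survives $\ell$ steps with the probability that an unabsorbed walk from $0$ ends in $(-h,h]$. This is at most $h/\sqrt\ell$, which is at most $2/q$ for $\ell\ge L/4$. $\square$

**Lemma 2:** Consider at most $N$ independent $q$-cascades, indexed by $j$. A deterministic program with a fixed initial state and $S\le qN$ bits reads the leaves from left to right, seeing at each leaf which cascades are on. Let $M$ be its final state, and let $M^{j}$ be its final state when cascade $j$ is replaced by an independent $\gamma$-decoy. Then there are numbers $\phi_j\ge0$, with $\sum_j\phi_j\le9N/(q\gamma)$, such that for every function $\psi$ with values in $[0,1]$,

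$$\mathbb E\,\psi(M)\le C(q)\,\mathbb E\,\psi(M^{j})+\phi_j,\qquad C(q)=(2L)^{3^L}.$$

**Proof of Lemma 2:** Let $\mathbf Z_v$ be the vector of all cascades' signs at $v$. Order these vectors by the time at which a left-to-right traversal enters $v2$, and let $K_v$ consist of those preceding $\mathbf Z_v$. Let $M_v^-$ and $M_v$ be the states just before and just after reading the leaves under $v$.

*Step 1: most signs are forgotten.* Define

$$b_j=\kappa\sum_vw(v)\,I(Z_v^j;M_v\mid K_v).$$

We claim that $\sum_jb_j\le S$.

For a leaf $t$, let $D_t$ consist of the vectors $\mathbf Z_u$ for which $t$ lies under $u2$. By the chain rule,

$$S\ge\sum_v I(\mathbf Z_v;M_t\mid K_v,D_t).$$

Suppose $t$ lies under $v3$. Then $\mathbf Z_v$ is independent of $(K_v,D_t)$. Also, $M_v$ is a function of $M_t$, $D_t$, and the signs $\mathbf Z_u$ for which $u2$ is entered after $t$. These last signs are independent of $(K_v,\mathbf Z_v,D_t,M_t)$. Hence

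$$I(\mathbf Z_v;M_t\mid K_v,D_t)\ge I(\mathbf Z_v;M_v\mid K_v)\ge\sum_jI(Z^j_v;M_v\mid K_v),$$

where the second inequality uses independence of the cascades. Averaging over $t$ by weight proves the claim, since the leaves under $v3$ have total weight $\kappa w(v)$.

*Step 2: the weight that the memory certifies.* Fix $j$ and omit it from the notation. Let $F_v$ consist of $M_v^-$, $M_v$, and the heights of all cascades at $v$. Put $\delta=L^{-2}$.

We define $U_v\in[0,1]$, a function of $F_v$, from the leaves upward. At a leaf, $U_v=\mathbf 1[\sigma_v=0]$. At an internal node, put $\bar U_v=\sum_ip_iU_{vi}$, and let $U_v$ be the least $z$ with $\Pr(\bar U_v\le z\mid F_v)\ge\delta$. Thus

$$\Pr(\bar U_v<U_v\mid F_v)\le\delta.\tag{1}$$

Let $W_v$ be the fraction of the weight under $v$ that is on. Let $\nu(v)$ be the number of internal nodes in the subtree of $v$. We claim that

$$\Pr(W_v\le U_v\mid F_v)\ge\delta^{\nu(v)}.\tag{2}$$

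This is immediate at leaves. At an internal node, the triple $(F_{v1},F_{v2},F_{v3})$ determines $F_v$. Fixing the triple imposes one condition on the signs outside the three subtrees. It imposes a separate condition on each subtree: from its given heights and starting state, it must reach its given final state.

So the subtrees are conditionally independent, and each is distributed as it is given its own $F_{vi}$. By induction, $W_v\le\bar U_v$ has probability at least $\delta^{\nu(v)-1}$ given the triple. The definition of $U_v$ then gives (2).

*Step 3: little weight is certified.* By (1) and telescoping,

$$\sum_vw(v)\,\mathbb E|\bar U_v-U_v|\le1+2\delta L\le2.\tag{3}$$

The identity $\sum_ip_i(U_{vi}-U_v)^2=\sum_ip_iU_{vi}^2-U_v^2-2U_v(\bar U_v-U_v)$ similarly gives

$$\sum_vw(v)\sum_ip_i\,\mathbb E(U_{vi}-U_v)^2\le2.\tag{4}$$

Now consider $\sigma_vU_v$, which vanishes at every leaf. We have

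$$\sum_ip_i\sigma_{vi}U_{vi}-\sigma_vU_v=\sigma_v(\bar U_v-U_v)+p\,\xi_vU_{v2}.$$

Since $\mathbb E\sigma_v=h$, (1) shows that the first term on the right has mean at least $-\delta h$. Summing with weights $w(v)$, and using $\delta hL\le1$,

$$h\,\mathbb EU_{\rm root}\le1+\Big|\sum_vw(v)\,p\,\mathbb E[\xi_vU_{v2}]\Big|.$$

Both $\sigma_v$ and $U_{v1}$ are determined by $K_v$, so $\mathbb E[\xi_vU_{v1}]=0$. Therefore

$$p\,\mathbb E[\xi_vU_{v2}]=\mathbb E[\xi_v(\bar U_v-U_v)]+\mathbb E[\xi_v(U_v-U_{v1})]-\kappa\,\mathbb E[\xi_v(U_{v3}-U_{v1})].$$

We bound the weighted sums of these three terms in absolute value.

- The first is at most $2$, by (3).
- In the second, $U_v-U_{v1}$ is determined by $(K_v,M_v)$. We may therefore replace $Z_v$ by $\mu_v=\mathbb E[Z_v\mid K_v,M_v]$. Pinsker's inequality gives $\mathbb E\mu_v^2\le2I(Z_v;M_v\mid K_v)$. By Cauchy–Schwarz and (4), the sum is at most $\sqrt{2b_j/\kappa}\sqrt{2/p}\le\sqrt{12b_j/\kappa}$.
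- By Cauchy–Schwarz and (4), the third is at most $\kappa\sqrt L\big(\sqrt{2/\kappa}+\sqrt{2/p}\big)\le\sqrt{8\kappa L}\le2q^3$.

Since $\sum_j\sqrt{b_j}\le\sqrt{NS}\le N\sqrt q$ and $12/\kappa\le36q^4$, we obtain

$$\sum_j\mathbb EU^j_{\rm root}\le\frac{N(3+6q^3+2q^3)}{h}\le\frac{9N}q.$$

*Step 4: substituting the decoy.* Put $\phi_j=\Pr(U^j_{\rm root}>\gamma)$. Markov's inequality gives the stated bound on $\sum_j\phi_j$.

The value $U^j_{\rm root}$ is a function of $M$. Take a state $z$ at which it is at most $\gamma$. By (2),

$$\Pr(M=z)\le L^{3^L}\Pr(M=z,\ W^j\le\gamma).$$

A decoy gives every leaf set of weight at most $\gamma$ probability at least $2^{-3^L}$. Hence the right side is at most $C(q)\Pr(M^j=z)$. Multiply by $\psi(z)$ and sum over these states. The remaining states contribute at most $\phi_j$. $\square$

### 4.2 The Hard Stream

**Proof of Theorem 1:** Reserve $x_0\in X$. Call each $j=(x,y)$ with $x\ne x_0$ a *cell*, and let $N\ge|X|V/2$ be the number of cells. Suppose an $(r+\varepsilon)$-accurate algorithm uses $S\le bN$ bits, where

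$$b=\lfloor c\lg\min\{1/\varepsilon,\lambda\}\rfloor$$

and $c>0$ is a sufficiently small constant depending on $r$. Set

$$\Lambda=288(r+1)b,\qquad g=2^{-\Lambda-1},\qquad\gamma=\frac g{4(r+1)^2}.$$

For small $c$ we have $\varepsilon\le g/2$. Put $\Gamma_0=1$ and, for $1\le i<r$,

$$q_i=\lceil36r(r+1)/\gamma\rceil\,\Gamma_{i-1},\qquad\Gamma_i=\Gamma_{i-1}C(q_i).$$

In particular, $q_i\ge b$. Finally, let $m=2^{\Lambda+1}\prod_{i<r}(2q_i^4+1)^{q_i^{10}}$, which makes all the multiplicities below integers.

*Sizes.* We have $q_1=2^{O(b)}$ and $\lg\lg C(q)\le3q^{10}$, so $\lg^{(3)}\Gamma_1=O(b)$. For $i\ge2$ we have $q_i\le\Gamma_{i-1}^2$ and $\Gamma_i\le C(q_i)^2$, so $\lg\lg\Gamma_i\le\Gamma_{i-1}^{21}$. By induction,

$$\lg^{(2i+1)}\Gamma_i=O(b).\tag{5}$$

Also, $\lg m\le r\,q_{r-1}^{12}$. If $r=2$, then $q_1=(\lg\lg V)^{O(c)}$. If $r\ge3$ and $c$ is small, (5) gives $\Gamma_{r-2}=(\lg\lg V)^{o(1)}$. In either case, $m=(\lg V)^{o(1)}$.

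*Phases.* The stream has $r$ phases. Phase $i<r$ traverses the leaves of the $q_i$-tree. In that phase a cell is *active* (it follows a cascade), a *decoy* (it follows a $\gamma$-decoy), or *silent* (all its leaves are off). A cell emits copies of its pair as follows.

- In phase 1, the cell has multipliers $a,u\in[0,1]$. An on leaf $t$ emits $ma\,w(t)/p$ copies if it lies under the root's first child. It emits $mu\,w(t)/p$ copies under the second child, and none under the third.
- In phases $2,\dots,r-1$, an on leaf $t$ emits $m\,w(t)$ copies.
- In phase $r$, an active cell emits $m$ copies and any other cell emits none.

Each cell has a fixed run of positions for its emissions. The run has length $3mw(t)$ at a leaf of phase 1, $mw(t)$ at a leaf of a later phase, and $m$ in phase $r$. Unused positions of cell $(x,y)$ are filled with $\langle x_0,y\rangle$. Thus all $c(y)$ are equal and fixed, and the length is $(r+2)mN\le n$.

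*Multipliers.* Given binary digits $e_1,\dots,e_\Lambda$, put $a=g+\sum_le_l2^{-l}$. We use three distributions.

- *Free:* the digits are uniform, and $u=0$.
- *Tight:* a pivot $\ell\in\{1,\dots,\Lambda\}$ is uniform, $e_\ell=0$, the other digits are uniform, and $u=1-\sum_{l<\ell}e_l2^{-l}-2^{-\ell}$. Then $a+u<1$.
- *Boosted:* as for tight, but with $e_\ell=1$. Then $a+u\ge1+g$.

*The null stream.* Each cell independently takes a uniform type in $\{0,\dots,r\}$. Type $0$ has free multipliers, is active in phase 1, and is silent afterwards. Type $i\ge1$ has tight multipliers, is a decoy before phase $i$, is active in phase $i$, and is silent afterwards. All random choices are otherwise independent. With certainty, every cell has count at most

$$m(1+(r+1)\gamma).\tag{6}$$

*The planted stream.* Choose a uniform cell $j=(x,y)$, and leave all other cells as in the null stream. Give $j$ boosted multipliers and make it active in every phase.

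By Lemma 1 and Markov's inequality, all its cascades have $W\ge1-\gamma$, except with probability at most $3(r-1)/(q_1\gamma)\le1/12$. Its count is then at least $m(r+g-(r+1)\gamma)>m(r+3g/4)$. On the other hand, $r+\varepsilon$ times (6) is at most $m(r+3g/4)$. So the list for $x$ begins with $y$ with probability at least $7/12$.

For $0\le i<r$, let $H_i$ be the same experiment, except that $j$ has tight multipliers and is a decoy in phases $1,\dots,i$. Let $P_i$ be the probability, in $H_i$, that the list for $x$ begins with $y$.

*Removing the boost.* Let $M'$ be the state after the leaves under the root's first child in phase 1. In the null stream, let $\Omega$ consist of the algorithm's random string and all choices except the digits of the type-$0$ cells. Those digits are independent given $\Omega$, so

$$\sum_{j\text{ of type }0}I(\text{digits of }j;M'\mid\Omega)\le S$$

for every value of $\Omega$. For a uniform cell $j$ conditioned to have type $0$, this information therefore averages at most $(r+1)b$. By the chain rule, $I(e_\ell;M'\mid e_1,\dots,e_{\ell-1},\Omega)$ averages at most $(r+1)b/\Lambda$ over $j$ and $\ell$.

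Consider the conditional laws of $M'$ for $e_\ell=0$ and for $e_\ell=1$. By Pinsker's inequality, their average total variation distance is at most $\sqrt{2(r+1)b/\Lambda}=1/12$. These are the conditional laws of $M'$ in $H_0$ and in the planted stream, respectively.

The rest of the stream depends on the multipliers of $j$ only through $\ell,e_1,\dots,e_{\ell-1}$, and it does not depend on the digits of type-$0$ cells. Hence $P_0\ge7/12-1/12=1/2$.

*Removing the cascades.* Let $1\le i<r$. Through the end of phase $i$, $H_{i-1}$ is the null stream conditioned on $j$ having type $i$. Condition on the random string, the types, the multipliers, and all patterns through phase $i$ except the phase-$i$ cascades of the type-$i$ cells. Phase $i$ is then a program to which Lemma 2 applies.

The later phases have the same conditional law in $H_{i-1}$ and $H_i$, independently of the remaining cascades. Take $\psi$ to be the probability, given the state after phase $i$, that the list for $x$ will begin with $y$. Type $i$ has probability $1/(r+1)$, so averaging over $j$ gives

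$$P_{i-1}\le C(q_i)P_i+\frac{9(r+1)}{q_i\gamma}\le C(q_i)P_i+\frac1{4r\,\Gamma_{i-1}}.$$

Chaining these inequalities gives $P_0\le\Gamma_{r-1}P_{r-1}+1/4$.

Finally, $H_{r-1}$ is the null stream conditioned on $j$ having type $r$. Each list has only one first entry, so $P_{r-1}\le(r+1)/V$. Thus $\Gamma_{r-1}\ge V/(4(r+1))$. By (5), $\lg\lambda=\lg^{(2r-1)}V=O(b)$, which is a contradiction for small $c$. $\square$

## 5 Algorithm

We now match the lower bound.

**Theorem 2:** Let $0\le\varepsilon\le1/\lg\lambda$ and $n\le2^V$. Given the marginals, there is an $(r+\varepsilon)$-accurate one-pass algorithm that uses $O(|X|V\lg\min\{1/\varepsilon,\lambda\})$ bits.

We treat each $x$ separately, and first take $k=1$. An occurrence of $\langle x,y\rangle$ feeds *mass* $1/c(y)$ to $y$. We simulate this feeding continuously within the step. Let $y^*$ have the largest score $F$. We may assume that $F>0$, so $1/n\le F\le1$.

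If $\varepsilon\ge1/\lambda$, set $\rho=\lceil1/\varepsilon\rceil$ and disable the audits described below. Otherwise set $\rho=\lceil\lambda^2\rceil$ and enable them. In both cases, $\rho\ge\lg\lambda$ and $\lg\rho=\Theta(\lg\min\{1/\varepsilon,\lambda\})$. Put $\eta=\rho^{-4}$.

**Timers** A timer of length $\ell$ with $s$ ticks counts the points of a Poisson process of rate $s/\ell$ per unit of its word's mass. It rings at the $s$th point. By memorylessness, it stores only the count. It consumes mass $\ell G$, where $G$ is the average of $s$ standard exponentials. Call it *bad* if $|G-1|>\eta$. By the Chernoff bound, this has probability at most $2e^{-\eta^2s/3}$.

Put $K_r=1$. For $i=r,\dots,1$, let $s_i$ be the least positive multiple of $\rho^8$ for which this bound is at most $K_i/(\rho^6V)$. Let $B_i=\lceil\lg s_i\rceil$ and, for $i>1$, let $K_{i-1}=\lceil V/(\rho^5B_i)\rceil$. Then $B_r=O(\lg\rho+\lg\lg V)$ and $B_{i-1}=O(\lg\rho+\lg\lg B_i)$, so

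$$B_2=O(\lg\rho+\lambda),\qquad B_1=O(\lg\rho).$$

**Tests** In a test with threshold $\tau$, each word passes through layers $1,\dots,r$ in order. Layer $i$ is a timer of length $(1+2\eta)\tau$ with $s_i$ ticks. If it is not bad, it consumes mass in $(\tau,(1+4\eta)\tau]$. The test *fires* and stops as soon as, for some $i$, $K_i$ words have cleared layer $i$. Its *witness* is a uniform choice among those words.

**Blocks** Block $d\ge1$ has base $\theta=\theta_d=\rho^{d-1}/(2rn)$. It contains one test for each threshold $\theta(1+l\eta)<\rho\theta$, $l=0,1,\dots$, omitting thresholds above $1$. It has fewer than $\rho^5$ tests, and they start together.

The tests of a block share their first layer. Each word has one Poisson clock of rate $s_1/\theta$, capped at $2\rho s_1$ ticks. The word clears layer 1 of test $\tau$ at tick $s_1(1+2\eta)\tau/\theta$. This number is an integer and is at least $s_1$, so the bound on bad timers still applies.

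**Audits** In each block, every word waits for an exponentially distributed mass of mean $\theta/\rho$. It then requests, once, one of $\lceil V/B_2\rceil$ slots. If a slot is free, the word runs a timer of length $A=\theta/\rho^2$ with $s_2$ ticks, and then releases the slot. If a word has completed its audit by the time it clears layer 1 of a test, the length of its layer-2 timer in that test is reduced by $A$.

**Algorithm 1** AUDITED-PMI, for one $x$

1. Set $D=0$, and start blocks $1,\dots,5$.
2. For each $\langle x,y\rangle$, feed mass $1/c(y)$ to $y$ in all running blocks.
3. Whenever a test fires with the highest threshold so far:
   - record its threshold and witness, and set $D$ to its block;
   - discard the blocks below $D$, and start any blocks up to $D+5$ that have not yet started.
4. Output the recorded threshold and witness.

At most six blocks run at once. In each, the clocks take $O(V\lg\rho)$ bits. The audits take $O(V)$ bits: two status bits per word, plus the occupied slots.

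For each test and each $i<r$, at most $K_i$ words have cleared layer $i$. This set can be encoded in $O(K_i\lg(eV/K_i))=O(K_iB_{i+1})$ bits. The same bound covers its next-layer timers, and the flags saying which of them were shortened. So each test takes $O(V/\rho^5)$ further bits. The record and $D$ take $O(\lg V+\lg\lg n)$ bits. The total is $O(V\lg\rho)$ for each $x$.

### 5.1 Misclassification Probability Bound

**Proof of Theorem 2:** Write $\alpha=r+\varepsilon$. Let $\tau^*$ be the least threshold that is at least $F/\alpha$, and let it lie in block $d$. Then $\tau^*\le(1+\eta)F/\alpha$. We regard all timer variables as drawn in advance. A block's variables are independent of the moment at which it starts.

*Some threshold of at least $\tau^*$ fires.* Imagine that $y^*$ is fed indefinitely after the stream ends. We show that, with probability $1-o(1)$, such a threshold fires by the time $y^*$ has received mass $F$.

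Let $T_{d'}$ be the mass that the $r$ timers of $y^*$ would consume, unshortened, in the lowest test of block $d'$. Then $\mathbb ET_{d'}\le2r\theta_{d'}$. Block $d'$ starts once $D\ge d'-5$. After $y^*$ receives a further $T_{d'}$, we have $D\ge d'$.

By induction, block $d$ has started by the time $y^*$ has received $\sum_{i\ge1}T_{d-5i}$, where terms with index below $1$ are omitted. This sum has mean at most $4r\theta_d/\rho^5$. It is therefore at most $\eta\tau^*$ with probability $1-O(1/\rho)$.

With probability $1-o(1)$, none of the timers of $y^*$ in test $\tau^*$ is bad. Without audits, this test or a higher one has then fired by the time $y^*$ has received mass

$$(r+5r\eta)\tau^*\le(r+7r\eta)F/\alpha\le F.$$

The last inequality uses $\varepsilon\ge1/\rho\ge7r\eta$.

Now suppose audits are enabled. Condition on the start of block $d$ and on the wait of $y^*$. This fixes the moment of its request, and the mass $z$ that any given other word has received in the block by then.

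That word holds a slot only if its wait is at most $z$ and within its audit's consumption of $z$. The wait has density at most $\rho/\theta_d$, so this has probability at most $A\rho/\theta_d=1/\rho$. By Markov's inequality, $y^*$ is refused with probability at most $B_2/\rho=o(1)$.

Also, its wait and audit together consume at most $\theta_d$ with probability $1-O(1/\rho)$. They then finish before it clears layer 1. This saves $A\ge\tau^*/\rho^3$ from our bound, so the mass required is at most

$$(r+5r\eta-\rho^{-3})\tau^*\le(r+7r\rho^{-4}-\rho^{-3})F/\alpha\le F.$$

*The witness is good.* Say that a test *errs* if it fires with a witness whose final score is at most its threshold. If the firing is at layer $i$, that witness has a bad layer-$i$ timer or, when $i=2$, a bad audit timer. Here we use that a credited audit and the shortened layer consume disjoint stretches of mass, and that their lengths sum to $(1+2\eta)\tau$.

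The expected number of words with such a bad timer is at most $2K_i/\rho^6$. The witness is uniform among $K_i$ words. So a given test errs with probability at most $2r/\rho^6$.

Let $d_F$ be the block of the largest threshold below $F$. There are $O(\rho^5)$ tests from $\tau^*$ through the end of block $d_F+5$. With probability $1-O(1/\rho)$, none of them errs.

In that case, no threshold of at least $F$ ever fires, since the first to do so would lie in this range and would err. The recorded threshold $\tau$ and witness $y$ therefore satisfy

$$F/\alpha\le\tau<f(x,y)$$

with probability $1-o(1)$.

*Larger $k$.* Assign the words independently and uniformly to $3k^2$ groups, which takes $O(V)$ bits. Run Algorithm 1 on each group, with the same parameters. A nonempty group in which nothing fires returns any member, with threshold $0$.

The best $k$ words lie in distinct groups with probability at least $5/6$, and all runs succeed with probability $1-o(1)$. Sort the witnesses by threshold. The $i$th threshold is then at least $1/\alpha$ times the $i$th largest score, and its witness has at least that threshold as its score. $\square$

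The claim about frequent items in Section 1 follows. For the upper bound, give each occurrence mass $1/n$. For the lower bound, take $|X|=2$ in Theorem 1 and discard the pairs containing $x_0$.

## 6 Conclusions

With known marginals, rank lists accurate to $\lg r$ bits of PMI cost $\Theta(\lg^{(2r-1)}|Y|)$ bits per pair, for each fixed integer $r\ge2$. As the factor rises from $r+1/\lambda$ to $r+1/\lg\lambda$, the cost at $r+\varepsilon$ is $\Theta(\lg(1/\varepsilon))$. On long streams without known marginals, one approximate counter per pair is already optimal up to a constant factor.

These are worst-case results about space, for streams long enough to contain every pair. The constants are large, and we make no claim about savings on present corpora. It remains to find the corresponding bounds for sparse streams, and for marginals that are only roughly known.

## References

[Aden-Ali *et al.*, 2022] Ishaq Aden-Ali, Yanjun Han, Jelani Nelson, and Huacheng Yu. On the amortized complexity of approximate counting. arXiv:2211.03917, 2022.

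[Ajtai *et al.*, 2022] Miklós Ajtai, Vladimir Braverman, T. S. Jayram, Sandeep Silwal, Alec Sun, David P. Woodruff, and Samson Zhou. The white-box adversarial data stream model. In *Proceedings of PODS*, 2022.

[Alon *et al.*, 1999] Noga Alon, Yossi Matias, and Mario Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 58(1), 1999.

[Bar-Yossef *et al.*, 2004] Ziv Bar-Yossef, T. S. Jayram, Ravi Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 68(4), 2004.

[Bhattacharyya *et al.*, 2016] Arnab Bhattacharyya, Palash Dey, and David P. Woodruff. An optimal algorithm for $\ell_1$-heavy hitters in insertion streams and related problems. In *Proceedings of PODS*, 2016.

[Braverman *et al.*, 2020] Mark Braverman, Sumegha Garg, and David P. Woodruff. The coin problem with applications to data streams. In *Proceedings of FOCS*, 2020.

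[Campagna and Pagh, 2010] Andrea Campagna and Rasmus Pagh. On finding similar items in a stream of transactions. arXiv:1010.2371, 2010.

[Estan and Varghese, 2002] Cristian Estan and George Varghese. New directions in traffic measurement and accounting. In *Proceedings of SIGCOMM*, 2002.

[Miltersen *et al.*, 1998] Peter Bro Miltersen, Noam Nisan, Shmuel Safra, and Avi Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 57(1), 1998.

[Morris, 1978] Robert Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21(10), 1978.

[Nelson and Yu, 2022] Jelani Nelson and Huacheng Yu. Optimal bounds for approximate counting. In *Proceedings of PODS*, 2022.

[Tai *et al.*, 2018] Kai Sheng Tai, Vatsal Sharan, Peter Bailis, and Gregory Valiant. Sketching linear classifiers over data streams. In *Proceedings of SIGMOD*, 2018.

[Talbot, 2009] David Talbot. Succinct approximate counting of skewed data. In *Proceedings of IJCAI*, 2009.

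[Van Durme and Lall, 2009a] Benjamin Van Durme and Ashwin Lall. Streaming pointwise mutual information. In *Advances in Neural Information Processing Systems 22*, 2009.

[Van Durme and Lall, 2009b] Benjamin Van Durme and Ashwin Lall. Probabilistic counting with randomized storage. In *Proceedings of IJCAI*, 2009.

[Wang, 2024] Yichuan Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.
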